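# Robustness and Efficiency Are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is robust, or multiaccurate, if no auditor can find a population on which it is biased. It is efficient if no estimator improves on the debiased estimates built from it. Bruns-Smith, Xie and Feller (2025) showed that ridge boosting can have both properties when its initial predictor is sufficiently accurate. We show that the two properties coincide, with no assumption of consistency, smoothness or asymptotic linearity. A predictor can be beaten by some estimator exactly when an auditor with a comparable amount of data can find its bias.

The proof turns an arbitrary estimator of one number into a weak learner for the regression function. Boosting with this learner merges any $K$ target-specific estimators, each using $n$ observations, into one predictor trained on $O(n+\log K)$ observations. For targets in an RKHS ball, and on every distribution with bounded outcomes, its plug-in estimates match the local risks of all $K$ estimators with leading constant one. This holds for mean squared error and for interval coverage. We also show that extra training data are necessary. Under Gaussian noise, the distance to the classical efficiency bound is bracketed by minimax prediction risks for every bounded regression class.

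## 1 Introduction

Two literatures ask different things of a regression model that will be used to estimate population averages. Work on multiaccuracy asks for robustness: the model should have little bias on every population that an auditor can describe (Hébert-Johnson et al., 2018; Kim et al., 2019, 2022). Semiparametric statistics asks for efficiency: the estimate of one given average should be as precise as possible. Bruns-Smith, Xie and Feller (2025) observed that both demands can be met at once. After one step of kernel ridge boosting, the plug-in estimate is a debiased estimate for every target whose Riesz representer lies in the kernel's unit ball.

Their efficiency guarantee requires the initial predictor to converge to the true regression function. Multiaccuracy was designed for settings where this fails. With high-dimensional covariates the regression function may be out of reach, and the classical efficiency bound with it (Robins and Ritov, 1997). It is then unclear whether a general-purpose predictor gives anything up. An estimator built for one target needs only one number. It might use matching, higher-order U-statistics or a prior to remove variance that no learnable predictor explains. Such shortcuts exist for nearby problems: in $d$-dimensional isotropic linear regression, the explainable variance can be estimated from about $\sqrt d$ observations, although prediction needs about $d$ (Kong and Valiant, 2018).

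We show that, up to a constant factor in the sample size, there is no such shortcut to *reducing* variance. Any estimator that beats a predictor $f$ contains a weak learner that improves $f$. To extract it, we corrupt a small fraction of the labels and jackknife the estimator at a made-up observation. The estimator may be biased, unstable or discontinuous. This has three consequences.

1. A predictor is efficient against all estimators, for all targets, if and only if it is robust against all auditors with comparable data (Theorem 1).
2. Any collection of target-specific estimators can be distilled into one boosted predictor whose plug-in estimates match them all (Theorem 2). In particular, efficiency for one suitable target transfers to every target in the ball.
3. Under Gaussian noise, the speed at which the classical bound can be approached is governed by the minimax rate of prediction (Theorem 3).

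For practice, this means that improving one shared predictor can recover any gain in precision available to a bespoke estimator, at a constant-factor cost in training data.

**Paper organization.** Section 2 defines robustness and efficiency without assuming consistency. Section 3 gives the equivalence and the main result. Section 4 studies sharpness, and Section 5 states the limitations. Proofs are in the Appendix.

### 1.1 Related literature

**Multiaccuracy and boosting:** Our boosting loop uses the squared-error potential of Trevisan et al. (2009), Hébert-Johnson et al. (2018) and Kim et al. (2019). The principle that a predictor which passes enough tests can stand in for the truth underlies outcome indistinguishability (Dwork et al., 2021) and omniprediction (Gopalan et al., 2022). Marcussen et al. (2025) use multicalibration to describe what small circuits can distinguish from many samples. Our competitors have no computational limit, and the resource we track is data.

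**Efficiency and regression adjustment:** In missing-data models, influence functions of regular asymptotically linear estimators have the augmented weighting form (Robins et al., 1994). Unbiased estimators in experiments are leave-one-out adjustments (Spiess, 2018), and consistent prediction suffices for efficiency there (Wager et al., 2016). Without consistency, the optimality results we know hold within a specified family of adjustments (Rubin and van der Laan, 2008; van der Laan and van der Laan, 2026; Chernozhukov et al., 2026). Structure-agnostic theory studies worst-case rates given the accuracy of black-box learners (Balakrishnan et al., 2023; Gu et al., 2026). We compare with arbitrary estimators, distribution by distribution, at the level of constants.

**From estimators to learners:** The closest earlier result is due to Klaassen (1987), who showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. The idea of reading a nuisance function off an estimator is his. We drop asymptotic linearity, work in finite samples, cover estimators far from the efficiency bound, and keep the sample size linear. Reductions from refutation to learning (Vadhan, 2017; Kothari and Livni, 2018) are similar in spirit but lose a polynomial factor in the sample size. Our tools include the integration by parts behind the van Trees inequality (Gill and Levit, 1995; see Klaassen, 1989, for a bound beyond squared loss) and the jackknife analysis of Efron and Stein (1981).

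## 2 Problem setup: Robustness and efficiency without consistency

### 2.1 Notation

Observations $(X,Y)\in\mathcal X\times[0,1]$ are drawn independently from a source distribution $P$, with regression function $\gamma_P(x)=\mathbb E_P[Y\mid X=x]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_X)$. The letter $f$ denotes a predictor with values in $[0,1]$, and $L(f)=\mathbb E_P(Y-f(X))^2$. We write $[u]$ for $u$ clipped to $[0,1]$. The letter $C$ denotes an absolute constant that may change between lines. All maps are assumed measurable.

### 2.2 Estimation targets

**Definition 1 (Target).** A target is a linear functional $\theta(g)=\langle\alpha_\theta,g\rangle$ whose Riesz representer satisfies $|\alpha_\theta|\le1$. The estimand is $\theta(\gamma_P)$.

Any bounded representer can be rescaled to fit this definition. We assume that the analyst can evaluate $\theta(g)$ for a given $g$, as when unlabeled target data are plentiful. The representer itself may be unknown.

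**Example 1 (Covariate shift):** If $dQ/dP_X\le B$, then $\theta(g)=\mathbb E_Q[g(X)]/B$ is a target. Counterfactual means under overlap have this form.

**Example 2 (Source mean):** The choice $\alpha_\theta\equiv1$ gives the semi-supervised problem of estimating $\mathbb E_P[Y]$.

At a single distribution, the best estimator simply guesses the answer. As in local minimax theory, we therefore judge procedures on a neighborhood.

**Definition 2 (Neighborhood).** $\mathcal N_\delta(P)$ is the set of distributions $P'$ with $P'_X=P_X$ whose conditional law of $Y$ given $X=x$ is within total variation $\delta$ of that under $P$, for almost every $x$.

### 2.3 Robustness: No auditor can find a bias

Multiaccuracy asks that $\langle c,\gamma_P-f\rangle$ be small for every test $c$ in some class. We allow every bounded test that can be found from data.

**Definition 3 (Auditor).** An auditor is a randomized map from a sample to a function $c:\mathcal X\to[-1,1]$. Its advantage against $f$ is
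$$
\mathrm{Adv}_\delta=\inf_{P'\in\mathcal N_\delta(P)}\mathbb E_{P'}\langle c,\gamma_{P'}-f\rangle .
$$

If $\langle c,\gamma_P-f\rangle$ is large, then the positive or negative part of $c$ describes a population on which $f$ is biased.

### 2.4 Efficiency: No estimator can do better

Let $\mathcal L$ be the set of even, locally absolutely continuous losses with $\ell(0)=0$ and $0\le\ell'(u)\le2u$ for almost all $u\ge0$. It contains $u^2$ and its truncations. It also contains $\min\{(u^2-z^2)_+,h\}$, which approximates a multiple of the indicator that an interval fails to cover. Put $\bar\ell(v)=\mathbb E\,\ell(\sqrt v\,G)$, where $G$ is standard normal.

**Definition 4 (Local risk).** An estimator $T$ is any real function of $n$ observations. Its local risk for the target $\theta$ and loss $\ell$ is
$$
R_\delta(T)=\sup_{P'\in\mathcal N_\delta(P)}\mathbb E_{P'}\,\ell\big(\sqrt n\,\{T-\theta(\gamma_{P'})\}\big).
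$$

The variance associated with a predictor is
$$
V_\theta(f)=\mathbb E_P\big[\alpha_\theta(X)^2(Y-f(X))^2\big]=V^*_\theta+\|\alpha_\theta(f-\gamma_P)\|^2, \tag{1}
$$
where $V^*_\theta=V_\theta(\gamma_P)$ is the classical efficiency bound for a known functional. The debiased estimator $\theta(f)+n^{-1}\sum_i\alpha_\theta(X_i)(Y_i-f(X_i))$ has local risk at most $\bar\ell(V_\theta(f))+\delta+o(1)$, by Lemma 1 in the Appendix. We call $\bar\ell(V_\theta(f))$ the *benchmark* of $f$. A predictor is efficient when no estimator beats its benchmark.

## 3 A predictor is efficient exactly when it is robust

### 3.1 Every estimator implicitly estimates the regression function

**Setup.** Fix an accuracy $\varepsilon\in(0,1/2]$ and a radius $\delta$ with
$$
\frac1{\varepsilon\sqrt n}\le\delta\le\varepsilon^2. \tag{2}
$$
Fix also a distribution $\nu$ on $[0,1]$, with mean $\bar\nu$, and a number $p_0\ge0$ such that $P(Y\in\cdot\mid X)\ge p_0\nu$ almost surely. Put
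$$
p=\max(p_0,\delta).
$$
This is no restriction, since $p_0=0$ is allowed. A positive $p_0$ improves the bounds. For example, binary outcomes with $\gamma_P\le0.9$ allow $p_0=0.1$, with $\nu$ the point mass at zero.

**The jackknife.** Given a pool of $2n$ observations, let $S^1,\dots,S^n$ be independent, uniformly random ordered $n$-tuples drawn without replacement from the pool. Let $S^i_{i\leftarrow o}$ be $S^i$ with its $i$th entry replaced by $o$. For a statistic $F$, define
$$
J_F(o)=\sum_{i=1}^n\big\{F(S^i_{i\leftarrow o})-F(S^i)\big\}.
$$
If $T$ were a debiased estimator built on a hidden predictor $g$, then $J_T(x,y)$ would equal $\alpha_\theta(x)(y-g(x))$ up to an additive constant. Querying it at an invented label would reveal $\alpha_\theta g$. The following construction extracts useful information even when $T$ has no such form.

**The weak learner.** Its inputs are an estimator $T$, a loss $\ell$, a predictor $f$, and an approximation $a:\mathcal X\to[-1,1]$ of $\alpha_\theta$. For $\sigma>0$, define $\phi_\sigma$ by $\phi_\sigma(0)=0$ and
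$$
\phi_\sigma'(z)=\sigma^{-2}e^{z^2/2\sigma^2}\int_z^\infty\ell'(u)e^{-u^2/2\sigma^2}\,du. \tag{3}
$$

1. Draw $\tau$ from the density $w(\tau)=(4/\delta)\cos^2(2\pi\tau/\delta)$ on $[-\delta/4,\delta/4]$, and draw $y_0\sim\nu$.
2. Take $2n$ observations from $P$. Independently replace each label by a fresh draw from $\nu$ with probability $\delta/2-\tau a(X)(Y-f(X))$. Use the result as the pool.
3. For each index $\iota=(\sigma,t_0,t_1,\lambda)$, put $F=n^{-1/2}\phi_\sigma\big(\sqrt n(T-t_0-\tau t_1)\big)$ and return
$$
c_\iota(x)=-a(x)\big\{J_F(x,y_0)+\lambda\,a(x)(f(x)-\bar\nu)\big\}.
$$

Here $\sigma^2\in(0,1]$ and $t_0,t_1\in[-1,1]$ range over multiples of $1/n$, and $\lambda\in\{0,2\}$. There are at most $18n^3$ indices. For squared loss, $\phi_\sigma(z)=2z$ and $J_F=2J_T$, so there are only two tests.

**Proposition 1.** *Assume (2) and $R_\delta(T)\le1$. There is an index $\iota$, determined by $P$ and the inputs, such that*
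$$
\mathbb E\langle c_\iota,\gamma_P-f\rangle\ \ge\ \bar\ell(V_\theta(f))-R_\delta(T)-C\big(\varepsilon+\|a-\alpha_\theta\|\big),
\qquad
\mathbb E\|c_\iota\|^2\le C/p .
$$

Thus the amount by which $T$ beats the benchmark becomes correlation with the residuals of $f$. Taking $f=\gamma_P$ and $a=\alpha_\theta$ recovers the classical local minimax bound $R_\delta(T)\ge\bar\ell(V_\theta^*)-C\varepsilon$.

### 3.2 The two properties coincide

For each $n$, let $f_n$ be a predictor. Let $\Pi_n$ be any prior on source distributions that share one covariate distribution. The covariate space may change with $n$. Auditors and estimators may depend on $\Pi_n$ and $f_n$, but they learn about the draw $P\sim\Pi_n$ only through data. Local risk is normalized by the estimator's own sample size.

**Theorem 1.** *The following are equivalent.*

*(a) Robustness. For every $\delta>0$ and every sequence of auditors using $O(n)$ observations, their advantage against $f_n$ satisfies $\limsup_n\mathbb E_{\Pi_n}[\mathrm{Adv}_\delta]\le0$.*

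*(b) Efficiency for all targets. For every $\delta>0$, loss $\ell\in\mathcal L$, sequence of targets $\theta_n$, and sequence of estimators $T_n$ using $m_n\asymp n$ observations,*
$$
\liminf_n\ \mathbb E_{\Pi_n}\big[R_\delta(T_n)-\bar\ell(V_{\theta_n}(f_n))\big]\ge0 .
$$

*(c) Efficiency for one target. Statement (b) holds for the source mean under squared loss.*

When $\Pi_n$ is a point mass, all three statements say that $f_n$ is consistent. In general they can hold while $f_n$ is far from the truth.

**Example 3 (Dense logistic regression):** Let $X\sim N(0,I_d)$, let $Y$ follow a logistic model with coefficient $\beta$ uniform on the unit sphere, and let $n=o(d)$. For a fixed test $c$, the map $\beta\mapsto\langle c,\gamma_P-1/2\rangle$ is odd and Lipschitz, hence sub-Gaussian with variance proxy $O(1/d)$. A sample of size $m$ carries at most $m$ bits about $\beta$, so the Donsker–Varadhan inequality bounds the average advantage by $C\sqrt{m/d}$. Hence $f_n\equiv1/2$ is robust, and it is therefore efficient for every target. In particular, no estimator improves on the sample mean, although the classical bound is strictly smaller.

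### 3.3 One pass of kernel boosting attains the benchmark

We now turn to plug-in estimation with unknown representers, in the setting of Bruns-Smith et al. (2025). Let $\mathcal H$ be a separable reproducing kernel Hilbert space (RKHS) whose kernel satisfies $\kappa(x,x)\le1$. Let $\Theta$ be the set of targets with $\|\alpha_\theta\|_{\mathcal H}\le1$.

We replace their ridge step by averaged stochastic gradient descent (Polyak and Juditsky, 1992; Dieuleveut and Bach, 2016). Given $f$, a step size $\rho\in(0,1]$ and $n\ge2$ observations, set $h_1=0$ and
$$
h_{t+1}=h_t+\rho\{Y_t-f(X_t)-h_t(X_t)\}\kappa(X_t,\cdot),\qquad
\bar h=\frac1n\sum_{t=1}^nh_t,\qquad \hat\gamma_{\rm ma}=f+\bar h. \tag{4}
$$
This step uses no information about any target.

**Proposition 2.** *Let $r=\gamma_P-f$ and $\Delta=\mathbb E\langle h_{n+1},r\rangle$. Then $0\le\Delta\le\|r\|^2$. For every $\theta\in\Theta$,*
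$$
\theta(\hat\gamma_{\rm ma})-\theta(\gamma_P)=\frac1n\sum_{t=1}^n\big\{\alpha_\theta(X_t)(Y_t-f(X_t))-\langle\alpha_\theta,r\rangle\big\}+\mathrm{Rem}_\theta,
$$
*where $n\,\mathbb E\,\mathrm{Rem}_\theta^2\le8\{\rho+\Delta/\rho+1/(n\rho)\}$. Moreover,*
$$
n\,\mathbb E\sup_{\theta\in\Theta}\{\theta(\hat\gamma_{\rm ma})-\theta(\gamma_P)\}^2\le14+4\Delta/\rho .
$$

The quantity $\Delta$ measures only the part of the residual that the pass can learn. It can be small even when $f$ is inconsistent.

### 3.4 Main result: One predictor matches all target-specific estimators

Let $T_1,\dots,T_K$ be arbitrary estimators, each using $n$ observations, with targets $\theta_k\in\Theta$ and losses $\ell_k\in\mathcal L$. Targets may repeat. Put
$$
\rho=\varepsilon^2,\qquad \eta=\varepsilon^6p,\qquad M=\lceil1/\eta\rceil .
$$

**Training.** Start from any predictor $f_1$.

1. On $n$ observations, let $a_k$ minimize the Riesz loss $n^{-1}\sum_ia(X_i)^2-2\theta_k(a)$ over the unit ball of $\mathcal H$ (Chernozhukov et al., 2021).
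2. In each round $j=1,\dots,M$, draw $2n$ fresh observations and form these candidates:
   - the current predictor $f_j$;
   - $[f_j+\varepsilon p\,c]$, for each $k$ and each test $c$ returned by the weak learner on $(T_k,\ell_k,f_j,a_k)$;
   - $[f_j+\rho\bar h]$, with $\bar h$ computed by (4) from $f_j$ and the first $n$ uncorrupted observations.

   Let $f_{j+1}$ be the candidate with the smallest squared error on $\lceil\eta^{-2}\log(Kn)\rceil$ further observations.
3. Return $\hat f=f_j$, with $j$ uniform on $\{1,\dots,M\}$.

The procedure does not know $P$ and treats the estimators as black boxes. The final predictor $\hat\gamma_{\rm ma}$ is obtained by applying (4) to $\hat f$ on the study sample of size $n$.

**Theorem 2.** *Assume (2). Training uses at most*
$$
C\left\{\frac{n}{\varepsilon^6p}+\frac{\log(Kn)}{(\varepsilon^6p)^3}\right\}
$$
*observations from $P$. There is a random variable $\xi\ge0$, determined by $P$ and the training run, such that $\mathbb E\xi\le C\varepsilon$ and the following hold conditionally on that run.*

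*(i) For every $k$, $\ \bar\ell_k(V_{\theta_k}(\hat f))\le R_\delta(T_k)+\xi$.*

*(ii) For every $\theta\in\Theta$ and $\ell\in\mathcal L$, $\ R_\delta(\theta(\hat\gamma_{\rm ma}))\le\bar\ell(V_\theta(\hat f))+\xi$.*

*(iii) For every $P'\in\mathcal N_\delta(P)$, $\ n\,\mathbb E_{P'}\sup_{\theta\in\Theta}\{\theta(\hat\gamma_{\rm ma})-\theta(\gamma_{P'})\}^2\le C(1+\xi)$.*

*In particular, simultaneously for $k=1,\dots,K$,*
$$
R_\delta\big(\theta_k(\hat\gamma_{\rm ma})\big)\le R_\delta(T_k)+2\xi .
$$

For fixed $\varepsilon$ and $p$, the training size is $O(n+\log K)$. If $p_0>0$ is fixed, this remains true on neighborhoods of the classical order $n^{-1/2}$. No constant depends on the kernel, the covariate space or the regression function.

**Remark 1.** The training data cannot simply be used to estimate the answer. The study sample comes from an unknown $P'\in\mathcal N_\delta(P)$, and the estimand is $\theta(\gamma_{P'})$. Even exact knowledge of $P$ leaves a local risk of at least $\bar\ell(V^*_\theta)-C\varepsilon$.

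**Remark 2 (Confidence intervals).** Suppose $T_k\pm z/\sqrt n$ has coverage at least $1-\beta$ throughout the neighborhood. Train with $\ell_k(u)=\min\{(u^2-z^2)_+,h\}$. Then $\theta_k(\hat\gamma_{\rm ma})\pm\sqrt{(z^2+h)/n}$ has coverage at least $1-\beta-2\xi/h$ throughout the neighborhood.

**Corollary 1 (Efficiency transfers between targets).** *Suppose $|\alpha_{\theta_1}|\ge b>0$ and $R_\delta(T_1)\le V^*_{\theta_1}+\varepsilon$ under squared loss. Then, for every $\theta\in\Theta$ and $\ell\in\mathcal L$,*
$$
R_\delta(\theta(\hat\gamma_{\rm ma}))\le\bar\ell(V^*_\theta)+\xi+(\varepsilon+\xi)/b^2 .
$$

Indeed, (i) and (1) give $b^2\|\hat f-\gamma_P\|^2\le\varepsilon+\xi$, and (ii) completes the argument. The conclusion covers targets that were unknown during training.

## 4 Sharpness

### 4.1 The extra data are necessary

One might hope to obtain conclusion (i) with only $n$ training observations. This is impossible. When $p_0=0$, the order $n/\delta$ in Theorem 2 cannot be improved.

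**Proposition 3.** *Let $n\ge2$ and $0<\delta\le1/100$. There is a family of distributions with a common covariate law, and an estimator of the source mean whose squared-loss local risk is below $1/16$ at every member. Yet every learner using at most $n/(400\delta)$ observations has $\mathbb E\,V_\theta(\hat f)\ge1/8$ at some member.*

So a U-statistic can remove variance before prediction becomes possible. At fixed accuracy and radius, its largest possible head start is a factor of order $1/\delta$ as $n$ grows.

### 4.2 The distance to the classical bound is a prediction risk

Theorem 2 has an additive error. Under Gaussian noise the same jackknife gives a multiplicative bound, and the neighborhood shrinks to a single direction.

In this subsection only, let $Y=\gamma(X)+N(0,1)$, with $P_X$ and the representer $\alpha$ known, so that $V^*=\|\alpha\|^2$. Let $\mathcal F$ be any class of functions bounded by one, and let $\mathcal F^+=\{g+\tau\alpha:g\in\mathcal F,\ |\tau|\le1\}$. With infima over procedures using $n$ observations, define
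$$
\mathcal E_n=\inf_T\sup_{\gamma\in\mathcal F^+}n\,\mathbb E(T-\theta(\gamma))^2-V^*,
\qquad
\mathcal R_n(\mathcal G)=\inf_{\hat g}\sup_{g\in\mathcal G}\mathbb E\|\alpha(\hat g-g)\|^2 .
$$

**Theorem 3.** *For every such class and every even $n$,*
$$
\frac1{44}\mathcal R_{2n}(\mathcal F)-\frac{20}n\ \le\ \mathcal E_n\ \le\ 2\,\mathcal R_{n/2}(\mathcal F^+).
$$

For example, take the source mean, uniform covariates on $[0,1]^d$, and a Hölder ball of smoothness $s$. The minimax regression rate is $n^{-2s/(2s+d)}$ (Stone, 1982), so $\mathcal E_n\asymp n^{-2s/(2s+d)}$. Second-order terms of this kind are known for particular models and smoothness classes (Dalalyan et al., 2006). Theorem 3 needs no structure on the class beyond boundedness.

## 5 Conclusion

An estimator that outperforms a predictor reveals a population on which that predictor is biased, and a discovered bias yields a better estimator. Robustness and efficiency are therefore one property. Boosting turns this equivalence into a single predictor that matches arbitrary target-specific estimators, whether or not the regression function can be learned.

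The results have limits. We assume bounded representers and, outside Section 4.2, bounded outcomes. We treat the functional as known, so the comparison omits the variance due to a small unlabeled target sample. Our guarantees concern the one-pass step (4), and we do not claim them for the batch ridge step. Finally, the powers of $\varepsilon$ are not optimized, and the training procedure is meant as a reduction rather than a practical algorithm.

## A Proofs of Theoretical Results

Condition (2) implies $n\ge\varepsilon^{-6}$ and $\delta\le1/4$. We use these bounds without further comment.

### A.1 Three lemmas

**Lemma 1.** *Let $\ell\in\mathcal L$. Then $|\ell(x)-\ell(y)|\le|x^2-y^2|$, and $\bar\ell$ is nondecreasing and 1-Lipschitz with $\bar\ell(0)=0$. If $U_1,\dots,U_n$ are i.i.d., centered and bounded by $3$, and $S=n^{-1/2}\sum_iU_i$, then*
$$
|\mathbb E\ell(S)-\bar\ell(\operatorname{Var}U_1)|\le C(1+\log n)/\sqrt n .
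$$

*Proof.* The first claims follow by integrating the bounds on $\ell'$. Zhai (2018, Theorem 1.1) shows that, for centered i.i.d. real summands bounded by $\beta$, the quadratic Wasserstein distance between $S$ and a centered normal variable $S'$ of the same variance is at most $5\beta(1+\log n)/\sqrt n$. Under an optimal coupling, Cauchy–Schwarz gives
$$
\mathbb E|S^2-S'^2|\le6\{\mathbb E(S-S')^2\}^{1/2}. \qquad\square
$$

**Lemma 2.** *Let $\ell\in\mathcal L$, $0<\sigma\le1$, $\phi=\phi_\sigma$ and $\Psi(z)=\int_0^z\phi$. Then $0\le\phi'\le2$, $\Psi\in\mathcal L$ and $\phi^2\le4\ell+8$. For all real $z$ and $y$,*
$$
\ell(z)-\bar\ell(\sigma^2)\ \ge\ \phi(z)y-\sigma^2\phi'(z)-\{\Psi(y)-\bar\Psi(\sigma^2)\}.
$$

*Proof.* Since $\ell'$ is odd, $\phi'$ is even. Inserting $0\le\ell'(u)\le2u$ in (3) gives $0\le\phi'\le2$. Hence $\Psi$ is convex and belongs to $\mathcal L$.

Differentiating (3) gives Stein's equation $\ell'=z\phi'-\sigma^2\phi''$ almost everywhere. Integrating it,
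$$
\ell(z)=z\phi(z)-\Psi(z)-\sigma^2\phi'(z)+\sigma^2\phi'(0). \tag{5}
$$
For $z\ge0$,
$$
z\phi(z)-\Psi(z)=\int_0^zu\phi'(u)\,du\ge\int_0^z\tfrac12\phi(u)\phi'(u)\,du=\phi(z)^2/4 .
$$
With (5) and symmetry, this gives $\phi^2\le4\ell+8$.

Taking expectations in (5) at $z=\sigma G$ and using Gaussian integration by parts gives $\sigma^2\phi'(0)=\bar\ell(\sigma^2)+\bar\Psi(\sigma^2)$. Convexity gives $z\phi(z)-\Psi(z)\ge\phi(z)y-\Psi(y)$. Substitute both facts in (5). $\square$

**Lemma 3.** *Let $F$ be a square-integrable function of $n$ i.i.d. observations $O_1,\dots,O_n$. Let the pool and an additional observation $O$ be independent draws from the same law. Then, for almost every $o$,*
$$
\mathbb EJ_F(o)=\sum_{i=1}^n\{\mathbb E[F\mid O_i=o]-\mathbb EF\},
\qquad\text{and}\qquad
\mathbb EJ_F(O)^2\le4n\operatorname{Var}F .
$$

*Proof.* Each $S^i$ is marginally an i.i.d. sample, which gives the first identity.

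Put $N=2n$. Let $U_N$ be the average of $F$ over all ordered $n$-tuples from the pool. Let $U_{N+1}$ be the same average after adding $O$. A fraction $n/(N+1)$ of the latter tuples contain $O$, so
$$
\mathbb E[J_F(O)\mid\text{pool},O]=(N+1)(U_{N+1}-U_N).
$$
Hoeffding's (1948) variance formula states that, for all $m\ge n$,
$$
\operatorname{Var}U_m=\sum_{j=1}^nv_j\binom nj\Big/\binom mj ,
$$
where $v_j\ge0$ and $\sum_jv_j=\operatorname{Var}U_n\le\operatorname{Var}F$. Also, $U_{N+1}$ is the conditional expectation of $U_N$ given the unordered enlarged pool. Therefore
$$
\mathbb E(U_{N+1}-U_N)^2=\operatorname{Var}U_N-\operatorname{Var}U_{N+1}
=\sum_jv_j\frac{\binom nj}{\binom Nj}\frac j{N+1}\le\frac{\operatorname{Var}F}{2(N+1)},
$$
because $\binom nj/\binom Nj\le2^{-j}$ and $j2^{-j}\le1/2$. The conditional mean of $J_F(O)$ thus has second moment at most $(n+\frac12)\operatorname{Var}F$.

Given the pool and $O$, the $n$ summands of $J_F(O)$ are independent. The $i$th has unconditional second moment $2\,\mathbb E\operatorname{Var}(F\mid O_{-i})\le2\operatorname{Var}F$. The expected conditional variance is therefore at most $2n\operatorname{Var}F$. Add the two bounds. $\square$

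### A.2 Proof of Proposition 1

Write $\alpha=\alpha_\theta$, $r=\gamma_P-f$ and $s(x,y)=a(x)(y-f(x))$. Put
$$
\mu=\mathbb E_Ps,\qquad v=\mathbb E_Ps^2,\qquad q=\langle a^2(f-\bar\nu),r\rangle .
$$
Note that $|s|\le1$ and $|v-V_\theta(f)|\le2\|a-\alpha\|$.

**Step 1: The corrupted distributions.** Given $\tau$, let $P_\tau$ be the law of a corrupted observation. The replacement probability lies in $[\delta/4,3\delta/4]$. Hence
$$
P_\tau\in\mathcal N_\delta(P),\qquad P_\tau\ge(p/4)\,P_X\otimes\nu. \tag{6}
$$
The estimand is affine in $\tau$. Write it as $\theta(\gamma_{P_\tau})=\vartheta_0+\tau\vartheta_1$. Then $|\vartheta_0|,|\vartheta_1|\le1$, and
$$
\vartheta_1=\mathbb E_P[\alpha(X)(Y-\bar\nu)s(X,Y)]\ge v+q-\|a-\alpha\|. \tag{7}
$$

Let $D$ indicate that the label was kept. The joint law of the corrupted observation and $D$ is
$$
(1-\delta/2+\tau s)\,dP\ \text{ on }\{D=1\},\qquad(\delta/2-\tau ar)\,d(P_X\otimes\nu)\ \text{ on }\{D=0\}.
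$$
Its score in $\tau$ is $u+b$, where
$$
u=\frac{Ds}{1-\delta/2+\tau s},\qquad b=-\frac{(1-D)\,ar}{\delta/2-\tau ar}.
$$
Direct integration gives
$$
\mathbb E_\tau u=\mu,\qquad \mathbb E_\tau b=-\mu,\qquad \mathbb E_\tau u^2\le v+2\delta,\qquad \mathbb E_\tau b^2\le4/\delta .
$$
Also $|u-\mu|\le3$. For $n$ independent corrupted observations, put
$$
A=n^{-1/2}\sum_i(u_i-\mu),\qquad B=n^{-1/2}\sum_i(b_i+\mu),\qquad Z=\sqrt n(T-\vartheta_0-\tau\vartheta_1).
$$

**Step 2: The index.** Choose grid points $\sigma^2\in[v,v+1/n]$ and $t_0,t_1$ within $1/n$ of $\vartheta_0,\vartheta_1$. Take $\lambda=2$ if $q<0$, and $\lambda=0$ otherwise. Write $\phi=\phi_\sigma$. Since $\phi$ is 2-Lipschitz, and by Lemma 2 and (6),
$$
|\sqrt nF-\phi(Z)|\le4/\sqrt n,\qquad \mathbb E_\tau\phi(Z)^2\le4R_\delta(T)+8\le12. \tag{8}
$$

**Step 3: Integration by parts.** From now on, $\mathbb E$ includes $\tau\sim w$. The joint densities above are affine in $\tau$ and comparable to one another, and $\phi$ has a bounded continuous derivative. We may therefore differentiate under the integral:
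$$
\frac d{d\tau}\mathbb E_\tau\phi(Z)=\sqrt n\,\mathbb E_\tau\big[\phi(Z)(A+B)-\vartheta_1\phi'(Z)\big].
$$
Multiply by $w$ and integrate by parts. The density $w$ vanishes at its endpoints, and $\int w'^2/w=16\pi^2/\delta^2$. By Cauchy–Schwarz, (8) and (2),
$$
\big|\mathbb E[\phi(Z)(A+B)]-\vartheta_1\mathbb E\phi'(Z)\big|\le\frac{4\pi\sqrt{12}}{\delta\sqrt n}\le C\varepsilon. \tag{9}
$$

Lemma 1, applied to $\Psi$ conditionally on $\tau$, gives $\mathbb E\Psi(A)\le\bar\Psi(\sigma^2)+C\varepsilon$. Apply Lemma 2 with $(z,y)=(Z,A)$, take expectations, and use (9):
$$
R_\delta(T)\ge\mathbb E\ell(Z)\ge\bar\ell(\sigma^2)+(\vartheta_1-\sigma^2)\mathbb E\phi'(Z)-\mathbb E[\phi(Z)B]-C\varepsilon .
$$
Since $0\le\phi'\le2$, inequality (7) bounds the second term on the right below by $\lambda q-2\|a-\alpha\|-2/n$. By (8), replacing $\phi(Z)$ by $\sqrt nF$ in the third term costs at most $8/\sqrt{n\delta}\le8\varepsilon$. Thus
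$$
R_\delta(T)\ge\bar\ell(V_\theta(f))+\lambda q-\mathbb E[\sqrt nFB]-C(\varepsilon+\|a-\alpha\|). \tag{10}
$$

**Step 4: The term involving $B$ is a correlation with the residual.** Fix $\tau$. The statistic $F$ depends only on the corrupted observations $O_i$, and $b_i+\mu$ is centered. By independence, the formula for $b$ and Lemma 3,
$$
\mathbb E_\tau[\sqrt nFB]=\sum_i\mathbb E_\tau\big[b_i\{\mathbb E_\tau[F\mid O_i]-\mathbb E_\tau F\}\big]
=-\iint a(x)r(x)\,\mathbb E_\tau J_F(x,y)\,d\nu(y)\,dP_X(x).
$$
Averaging over $\tau$ shows that $\mathbb E\langle c_\iota,r\rangle=\mathbb E[\sqrt nFB]-\lambda q$. With (10), this proves the first claim.

**Step 5: The second moment.** By (6), Lemma 3 and (8),
$$
\mathbb E\|J_F(\cdot,y_0)\|^2\le\frac4p\cdot4n\,\mathbb EF^2\le\frac Cp .
$$
Since $|c_\iota|\le|J_F(\cdot,y_0)|+2$, the second claim follows. $\square$

**A consequence.** For any square-integrable $c$ and $\beta>0$, clipping can only reduce squared error, so
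$$
L(f)-L([f+\beta c])\ge2\beta\langle c,r\rangle-\beta^2\|c\|^2. \tag{11}
$$
Consider the candidates $f$ and $[f+\varepsilon p\,c_\iota]$. By Proposition 1 and (11), one of them, specified before the random draws, has expected decrease in $L$ at least
$$
2\varepsilon p\,\big\{\bar\ell(V_\theta(f))-R_\delta(T)-C(\varepsilon+\|a-\alpha\|)\big\}. \tag{12}
$$
This also holds when $R_\delta(T)>1$, because (12) is then negative and $f$ is a candidate.

We also use a standard consequence of Hoeffding's inequality. Choosing among $Q$ predictors with values in $[0,1]$ by their squared error on $m$ fresh observations has expected excess error at most
$$
\sqrt{2\log(2Q)/m}. \tag{13}
$$

### A.3 Proof of Theorem 1

Clearly (b) implies (c).

**(a) implies (b).** Suppose that $\mathbb E_{\Pi_n}[\bar\ell(V_{\theta_n}(f_n))-R_\delta(T_n)]\ge g>0$ along a subsequence. Fix a small $\varepsilon$, and let $\delta'=\min(\delta/2,\varepsilon^2)$. Condition (2) holds for $\delta'$ and $m_n$ once $n$ is large.

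Define an auditor as follows. Run the weak learner with radius $\delta'$, with $p_0=0$ and any $\nu$, and with $a=\alpha_{\theta_n}$. This representer is known because the covariate law is fixed. Choose among the candidates in (12) using $m_n$ further observations, and call the result $f^+$. Output $c=f^+-f_n$, which takes values in $[-1,1]$. The auditor uses $3m_n$ observations.

Let $P'\in\mathcal N_{\delta'}(P)$. Then $\mathcal N_{\delta'}(P')\subseteq\mathcal N_\delta(P)$, and $V_{\theta_n}(f_n)$ changes by at most $\delta'$ when $P$ is replaced by $P'$. The decrease in squared error under $P'$ from $f_n$ to $f^+$ is at most $2\langle c,\gamma_{P'}-f_n\rangle$. Applying (12) and (13) at each such $P'$ gives, uniformly in $P$,
$$
\mathrm{Adv}_{\delta'}\ge\varepsilon\delta'\big\{\bar\ell(V_{\theta_n}(f_n))-R_\delta(T_n)-C\varepsilon\big\}-o(1).
$$
Average over $\Pi_n$, with $\varepsilon$ chosen so that $C\varepsilon<g/2$. This contradicts (a).

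**(c) implies (a).** Suppose auditors using $m=O(n)$ observations have average advantage at least $g\in(0,1]$ along a subsequence. We may assume $m\ge n$. We may also assume $\delta\le g^2/4$, since shrinking $\delta$ cannot reduce the advantage.

Let $Q=\lceil4/g^2\rceil$ and take $(Q+1)m$ observations. Run the auditor on the first $m$, and put $h=f_n+gc$. Let $T$ be $\mathbb E_{P_X}h$ plus the average of $Y-h(X)$ over the remaining observations.

Under every $P'\in\mathcal N_\delta(P)$, this estimator is unbiased conditionally on $h$. Expanding $\mathbb E_{P'}(Y-h(X))^2$ gives
$$
R_\delta(T)\le(1+1/Q)\{L(f_n)+\delta+g^2-2g\,\mathrm{Adv}_\delta\}.
$$
The prior average of the right side is at most $\mathbb E_{\Pi_n}L(f_n)-g^2/2$. For the source mean, $V_\theta(f_n)=L(f_n)$. This contradicts (c). $\square$

### A.4 Proof of Proposition 2

Define $\Sigma g=\mathbb E[g(X)\kappa(X,\cdot)]$. This operator is self-adjoint with spectrum in $[0,1]$, on both $L^2(P_X)$ and $\mathcal H$. It satisfies $\langle h,\Sigma g\rangle_{\mathcal H}=\langle h,g\rangle$. Put $e_t=Y_t-f(X_t)$. Then
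$$
h_{t+1}=h_t+\rho\Sigma(r-h_t)+\rho\zeta_t,\qquad
\zeta_t=\{e_t-h_t(X_t)\}\kappa(X_t,\cdot)-\Sigma(r-h_t), \tag{14}
$$
and the $\zeta_t$ are martingale differences. Hence $g_t:=\mathbb Eh_t=\{I-(I-\rho\Sigma)^{t-1}\}r$, and
$$
\Delta=\big\langle r,\{I-(I-\rho\Sigma)^n\}r\big\rangle\in[0,\|r\|^2]. \tag{15}
$$

**The size of the iterates.** Let $\bar\Delta=n^{-1}\sum_{t=1}^n\langle g_t,r\rangle$ and $H=n^{-1}\sum_{t=1}^n\mathbb E\|h_t\|^2$. For $x\in[0,1]$, the sequence $1-(1-x)^j$ starts at zero and is nondecreasing and concave in $j$. Thus $\Delta/4\le\bar\Delta\le\Delta$.

Expand $\|h_{t+1}\|^2_{\mathcal H}$ using (4), and use $\kappa(x,x)\le1$ and $|e_t|\le1$. Taking expectations and summing over $t$ gives
$$
0\le\mathbb E\|h_{n+1}\|_{\mathcal H}^2\le n\rho\{(2-2\rho)\bar\Delta-(2-\rho)H+\rho\}.
$$
Therefore
$$
H\le\bar\Delta+\rho,\qquad\mathbb E\|h_{n+1}\|^2_{\mathcal H}\le n\rho(2\Delta+\rho). \tag{16}
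$$

**The uniform bound.** Summing (14) gives
$$
\Sigma(\bar h-r)=\frac1n\sum_t\zeta_t-\frac{h_{n+1}}{n\rho}. \tag{17}
$$
The $\mathcal H$-norm of the left side is $\sup_{\theta\in\Theta}|\theta(\hat\gamma_{\rm ma})-\theta(\gamma_P)|$. Also $n^{-1}\sum_t\mathbb E\|\zeta_t\|_{\mathcal H}^2\le2+2H\le6$. Orthogonality of the $\zeta_t$ and (16) give the bound $14+4\Delta/\rho$.

**The remainder.** Write $\alpha=\alpha_\theta$. Pairing (17) with $\alpha$ gives the stated expansion, with
$$
\mathrm{Rem}_\theta=-\frac1n\sum_t\{\alpha(X_t)h_t(X_t)-\langle\alpha,h_t\rangle\}-\frac{\langle\alpha,h_{n+1}\rangle_{\mathcal H}}{n\rho}.
$$
The first term is a martingale average with second moment at most $H/n$.

For the second term, write $g_{n+1}=\Sigma\,\chi(\Sigma)r$, where $\chi(x)=\rho\sum_{j=0}^{n-1}(1-\rho x)^j\in[0,n\rho]$. Then
$$
\langle\alpha,g_{n+1}\rangle_{\mathcal H}^2\le\|g_{n+1}\|_{\mathcal H}^2=\langle r,\Sigma\chi(\Sigma)^2r\rangle\le n\rho\Delta .
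$$
Let $\alpha_j=(I-\rho\Sigma)^j\alpha$. These functions lie in the unit ball of $\mathcal H$, so $|\alpha_j|\le1$. Moreover $\sum_{j\ge0}\|\alpha_j\|^2\le1/\rho$, because $\sum_{j\ge0}x(1-\rho x)^{2j}\le1/\rho$. By (14),
$$
\langle\alpha,h_{n+1}-g_{n+1}\rangle_{\mathcal H}=\rho\sum_t\langle\alpha_{n-t},\zeta_t\rangle_{\mathcal H},
$$
whose variance is at most
$$
\rho^2\sum_t\mathbb E\big[\alpha_{n-t}(X_t)^2\{e_t-h_t(X_t)\}^2\big]\le2\rho+2n\rho^2H .
$$
Combining these bounds gives $n\,\mathbb E\,\mathrm{Rem}_\theta^2\le6H+2\Delta/\rho+4/(n\rho)$. Now apply (16). $\square$

### A.5 Proof of Theorem 2

The sample count follows from the description of the procedure.

**Step 1: The representers.** Let $\hat\Sigma$ be the empirical version of $\Sigma$ on $\mathcal H$. The population Riesz loss is $\|a-\alpha_{\theta_k}\|^2-\|\alpha_{\theta_k}\|^2$. On the unit ball, the empirical loss differs from it by at most $\|\hat\Sigma-\Sigma\|_{\rm HS}$, whose expectation is at most $n^{-1/2}$. Hence $\omega:=\max_k\|a_k-\alpha_{\theta_k}\|$ satisfies $\mathbb E\omega^2\le2n^{-1/2}$. In particular, $\mathbb E\omega\le C\varepsilon$.

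**Step 2: Boosting runs out of progress.** Condition on everything before round $j$. Let $\Gamma_j$ be the largest expected decrease in $L$ over the indices of that round's candidates. It is nonnegative because $f_j$ is a candidate. There are at most $18Kn^3+2$ candidates, so (13) gives
$$
\mathbb E[L(f_j)-L(f_{j+1})]\ge\mathbb E\Gamma_j-C\eta .
$$
Sum over $j$ and use $0\le L\le1$. The value $\Gamma$ of $\Gamma_j$ at the returned index satisfies $\mathbb E\Gamma\le C\eta$. Define
$$
\xi=C_1\{\varepsilon+\omega+\Gamma/(\varepsilon^5p)\},
$$
with $C_1$ a sufficiently large absolute constant. Then $\mathbb E\xi\le C\varepsilon$.

**Step 3: Conclusion (i).** By (12), for every $k$,
$$
\bar\ell_k(V_{\theta_k}(\hat f))-R_\delta(T_k)\le C(\varepsilon+\omega)+\frac{\Gamma}{2\varepsilon p}\le\xi .
$$

**Step 4: Conclusions (ii) and (iii).** Use the notation of Section A.4 with $f=\hat f$. Apply (11) to the kernel candidate, noting that $\mathbb E\|\bar h\|^2\le H$. By (16),
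$$
\Gamma\ge2\rho\bar\Delta-\rho^2H\ge\rho\bar\Delta-\rho^3 .
$$
Thus $\Delta\le4\rho^2+4\Gamma/\rho$.

Now let $P'\in\mathcal N_\delta(P)$. It has the same operator $\Sigma$, and $\|\gamma_{P'}-\gamma_P\|\le\delta\le\rho$. The quadratic form in (15) is positive semidefinite with norm at most one. Its value $\Delta'$ under $P'$ therefore satisfies $\Delta'\le2\Delta+2\delta^2$, and so
$$
\Delta'/\rho\le10\varepsilon^2+8\Gamma/\varepsilon^4 .
$$
Proposition 2, applied at $P'$, gives (iii). It also gives, for every $\theta\in\Theta$,
$$
d:=n\,\mathbb E_{P'}\mathrm{Rem}_\theta^2\le C(\varepsilon^2+\Gamma/\varepsilon^4).
$$
The summands of the linear term are bounded by $2$ and have variance at most $\min\{1,V_\theta(\hat f)+\delta\}$. By Lemma 1,
$$
\mathbb E_{P'}\,\ell\big(\sqrt n\{\theta(\hat\gamma_{\rm ma})-\theta(\gamma_{P'})\}\big)\le\bar\ell(V_\theta(\hat f))+C\varepsilon+2\sqrt d+d .
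$$
Finally, $2\sqrt d+d\le\varepsilon+2d/\varepsilon\le C(\varepsilon+\Gamma/\varepsilon^5)$. This proves (ii). $\square$

### A.6 Proof of Proposition 3

Let $q=\lfloor n/(100\delta)\rfloor$, so that $q\ge n/(200\delta)$. Let $X$ be uniform on $\{1,\dots,q\}\times\{-1,1\}$. For $b\in\{-1,1\}^q$, set $Y=(1+sb_j)/2$ at $X=(j,s)$. Write $\bar x=(j,-s)$ for the partner of $x=(j,s)$. Define
$$
T=\frac12+\frac1{n(n-1)}\sum_{i\ne l}h(O_i,O_l),\qquad h(O,O')=q\,\mathbf 1\{X'=\bar X\}(Y+Y'-1).
$$
Two observations are partners with probability $1/(2q)$. Hence $T$ is unbiased for the source mean under every distribution with this covariate law.

In the $\delta$-neighborhood of any member of the family, the labels of two partners sum to one with probability at least $1-2\delta$. Therefore $\mathbb Eh^2\le q\delta$. By Jensen's inequality, $\mathbb E\{\mathbb E[h\mid O]^2\}\le\delta/2$. The variance formula for a U-statistic of order two gives
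$$
R_\delta(T)\le2\delta+\frac{2q\delta}{n-1}\le0.02+0.04<\frac1{16}.
$$

Now draw $b$ uniformly, and give a learner at most $q/2$ observations. With probability at least $1/2$, a new observation belongs to a pair that the learner has not seen. Its label is then a fair bit given the learner's data and its covariate. The average prediction error is therefore at least $1/8$, and $V_\theta(\hat f)=L(\hat f)$. $\square$

### A.7 Proof of Theorem 3

**Upper bound.** Split the sample in half. Fit a nearly minimax estimator $\hat g$ on each half, and use it in the debiased estimator on the other half. Average the two results.

The error is $n^{-1}\sum_i\alpha(X_i)(Y_i-\gamma(X_i))+W_1+W_2$. Here $W_j$ is $n^{-1}$ times the centered sum of $\alpha(\gamma-\hat g)(X_i)$ over half $j$, with $\hat g$ fitted on the other half. Each $W_j$ has mean zero given the other half and does not involve the noise in its own half. It is therefore uncorrelated with the first sum. Up to arbitrarily small slack, $\mathbb EW_j^2\le\mathcal R_{n/2}(\mathcal F^+)/(2n)$. The upper bound follows.

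**Lower bound.** Let $T$ satisfy $n\,\mathbb E(T-\theta(\gamma))^2\le V^*+E$ throughout $\mathcal F^+$, with $E$ finite. Fix $g\in\mathcal F$. Put $\gamma_\tau=g+\tau\alpha$ and $\psi_\tau(x,y)=\alpha(x)(y-\gamma_\tau(x))$. Define
$$
D=T-\theta(\gamma_\tau)-\frac1n\sum_i\psi_\tau(O_i),\qquad b(\tau)=\mathbb E_\tau D .
$$
The score in $\tau$ is $\sum_i\psi_\tau(O_i)$, so its covariance with $T$ is $V^*+b'(\tau)$. Expanding the square gives $n\,\mathbb E_\tau D^2\le E-2b'(\tau)$.

Draw $\tau$ from $w(\tau)=\cos^2(\pi\tau/2)$ on $[-1,1]$, for which $\int w'^2/w=\pi^2$. Let $d=n\,\mathbb ED^2$, averaged over $\tau$. Integration by parts and Cauchy–Schwarz give
$$
d\le E+2\int bw'\le E+2\pi\sqrt{d/n}.
$$
Hence $d\le2E+4\pi^2/n$.

Now take $2n$ observations with regression function $g$. Draw $\tau\sim w$, add $\tau\alpha(X_i)$ to each label, and use the result as the pool. With $\nu_x=N(\tau\alpha(x),1)$, define $\hat g$ by
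$$
\alpha(x)\hat g(x)=-\int J_T(x,y)\,d\nu_x(y)
$$
where $\alpha(x)\ne0$, and set $\hat g(x)=0$ elsewhere.

The jackknife is linear in the statistic, so $J_T=J_D+\psi_\tau-\bar\psi$. Here $\bar\psi$ is the average of $\psi_\tau$ over $n$ independent uniform picks from the pool, and $\mathbb E\bar\psi^2\le3/(2n)$. Since $\int\psi_\tau\,d\nu_x=-\alpha(x)g(x)$,
$$
|\alpha(x)(\hat g-g)(x)|\le\Big|\int J_D(x,y)\,d\nu_x(y)\Big|+|\bar\psi| .
$$
The likelihood ratio of $\nu_x$ to $N(\gamma_\tau(x),1)$ has second moment $\exp(g(x)^2)\le e$. Cauchy–Schwarz and Lemma 3 now give
$$
\mathbb E\|\alpha(\hat g-g)\|^2\le8e\,d+\frac3n\le22d+\frac3n\le44\Big(E+\frac{20}n\Big).
$$
The learner does not depend on $g$, and averaging out its internal randomness can only reduce its risk. Take the supremum over $g\in\mathcal F$ and then the infimum over $T$. $\square$
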